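# Designing one access tree for all facility sets and all buy-at-bulk edge costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In connected facility location with buy-at-bulk edge costs, the access network is designed for one set of open facilities and one catalogue of cables. We ask whether it can be designed before either is known. The clients have known demands and lie in an arbitrary metric space, in which any two points may be linked.

We construct, in deterministic polynomial time, a rooted spanning tree of the clients and a radius for each client. When facilities open, every client with a facility within its radius replaces the link to its parent by a link to the nearest facility. The resulting forest is within an absolute constant factor of the cheapest access network. This holds simultaneously for every nonempty set of uncapacitated facilities and every nondecreasing concave cost function common to all edges. The constant is very large.

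## 1 Introduction

We consider the access network in the *Connected Facility Location problem with buy-at-bulk edge costs* (buy-at-bulk ConFL) of Bley, Hashemi and Rezapour [1]. Both algorithms in [1] do much of their work without consulting the facilities. The first cuts its access trees out of one Steiner tree on the clients. The second aggregates demand on all cable types but the last, knowing only one guessed facility. This suggests a question. Can a single tree on the clients be fixed once, so that cutting it gives a good access network *whichever facilities open and whichever cables are on sale*?

Let $c$ be a metric on a finite set $V$, and let $D\subseteq V$ be a set of clients with positive integer demands $d_j$. Any two points may be linked. A facility may stand at the position of a client, in which case it counts as a separate node at distance zero. An *access forest* for a nonempty set $I$ of open facilities connects each client to exactly one member of $I$. Facilities are uncapacitated.

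A *cost function* is a nondecreasing concave function $g$ with $g(0)=0$. If edge $e$ carries demand $w_e$, the forest costs $\sum_e c_e\,g(w_e)$. We write $\mathrm{OPT}_g(I)$ for the least cost of an access forest. By concavity, splitting demands would not lower this value (see [5, Lemma 2]).

A *plan* is a rooted spanning tree $T$ of $D$ together with radii $\rho(v)>0$, where the root has radius $\infty$. A client $v$ is *switched* if $c(v,I)\le\rho(v)$. The access forest $T(I)$ links each switched client to a nearest facility and every other client to its parent.

We answer the question affirmatively (Theorem 9). From the demands and the distances between clients alone, one can compute a plan such that
$$\mathrm{cost}_g(T(I))\le C\cdot \mathrm{OPT}_g(I)\qquad\text{for all nonempty } I \text{ and all cost functions } g,$$
where $C$ is an absolute constant. Moreover, the path of each client $j$ has length at most $1.06\,c(j,I)$. To our knowledge, such plans were not known to exist. Our constant $C$ is very large, and we do not improve the ratios known for a single given instance.

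For *buy-at-bulk ConFL*, constant-factor approximations appear in [1,2,3]. For *buy-at-bulk facility location*, where the facilities need not be connected, Ravi and Sinha [4] obtained a ratio linear in the number of cable types. Zhao and Xiao [5] recently obtained a constant ratio, and theirs is the closest work on unknown facilities. For each rent-or-buy threshold they build a separate spanning tree on a random sample, and let each sampled client choose between its parent and a facility. This bounds the access cost in expectation for each fixed $I$. Their actual forest is computed only after $I$ has been chosen. Our switching rule is of the same kind, but one tree serves all thresholds and all sets $I$, and it is the network itself.

*Simultaneous approximation* of several cost functions goes back to Khuller, Raghavachari and Young [6], who treated constant and linear costs. Goel and Estrin [7] gave a logarithmic ratio for all concave costs, and Goel and Post [8] gave a constant ratio. These trees are built for a known sink. The layers in [8] are selected by comparing total costs, which change with the sink set. Up to the value of the constant, the theorem of [8] is the case $|I|=1$ of ours.

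In *oblivious network design* the demands are unknown as well, and polylogarithmic ratios are achievable [10]. If it is not known which clients have any demand, a constant ratio is impossible, by the lower bound for universal Steiner trees [9]. So a plan must know the demands, although it need not know the facilities or the costs.

Our construction uses several earlier ideas. The reduction to rent-or-buy costs is from [7]. The client ordering is in the spirit of Mettu and Plaxton [11], and its analysis uses sampling as in [12]. We connect nearby points by a variant of the relative neighbourhood rule [13], and we replace overstretched paths as in [6].

The main difficulty is to avoid paying for a new network at every distance scale. We show that the network can be reused wherever the relevant clients look like a line. The remaining places are charged to the optimum by the principle behind Jones's travelling salesman theorem [14]: a short curve is flat at most places and scales. David and Schul [15] prove such bounds for doubling curves. Our metrics need not be doubling, so we prove the crude version we need directly, following their distinction between flat and non-flat arcs.

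Section 2 orders the clients, and Section 3 builds the plan from this order. Section 4 studies flat places. Section 5 bounds the cost. All constants hidden in $O(\cdot)$ are absolute.

## 2 Ordering the clients

Let $W$ be the total demand. A *threshold* is a power of two in $[1,W]$. We write $\mathrm{cost}_b$ and $\mathrm{OPT}_b$ for the cost function $\min\{w,b\}$. Let $r_b(v)$ be the least $r$ for which the closed ball $B(v,r)$ contains demand at least $b$. It is 1-Lipschitz in $v$ and nondecreasing in $b$. Let $\mathrm{St}(Y,I)$ be the least length of an edge set that connects every point of $Y$ to $I$. We put $c(j,\emptyset)=\infty$.

**Algorithm 1**

---

1. Start with an empty list $N$.
2. For each threshold $b$, in decreasing order, repeat the following while some client $j$ has $c(j,N)>40\,r_b(j)$.
   - Set $z:=j$.
   - *Descend.* For $b'=b,b/2,\dots,1$: while some client $y$ has $c(z,y)\le4r_{b'}(z)$ and $r_{b'}(y)<r_{b'}(z)/2$, set $z:=y$.
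   - Append $z$ to $N$.

   Let $N_b$ be the list when threshold $b$ is finished.

---

During a descent, the current radius $r_{b'}(z)$ never grows, and it at least halves with each move. Hence, from any moment on, $z$ travels at most eight times the current radius. In particular, the appended point is new and lies within $8r_b(j)$ of $j$. Since $r_1=0$, the final list orders all clients. Each $N_b$ is a prefix of this order, and
$$c(j,N_b)\le 40\,r_b(j)\qquad\text{for all } j\in D. \tag{1}$$

**Lemma 1.** *For every threshold $b$ and every nonempty $I$, the set $Y=\{u\in N_b: r_b(u)\le c(u,I)/4\}$ satisfies $\mathrm{St}(Y,I)\le 12\,\mathrm{OPT}_b(I)/b$.*

*Proof.* Call a set $Z$ of clients *spread* if all distinct $z,z'\in Z$ satisfy $c(z,z')>2r_b(z)+2r_b(z')$, and all $z\in Z$ satisfy $c(z,I)\ge2r_b(z)$.

Given a spread set, draw one client $y_z$ from each ball $B(z,r_b(z))$, with probability proportional to demand. The balls are disjoint and each contains demand at least $b$. So an edge of an optimal forest with load $w_e$ is used by a drawn client with probability at most $\min\{1,w_e/b\}$. For some outcome, therefore, $\mathrm{St}(\{y_z\},I)\le\mathrm{OPT}_b(I)/b$.

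Double and shortcut each tree of this Steiner forest. Consecutive stops $y_z,y_{z'}$ are at least $r_b(z)+r_b(z')$ apart, and $y_z$ is at least $r_b(z)$ from $I$. Thus
$$\sum_{z\in Z}r_b(z)\le \mathrm{St}(\{y_z\},I)\le \mathrm{OPT}_b(I)/b. \tag{2}$$

For $u\in N_b$, let $z_u$ be the position at which the descent producing $u$ finished the value $b'=b$. Put $\varrho_u=r_b(z_u)$, so that $c(u,z_u)\le8\varrho_u$. Suppose that $u$ precedes $u'$, and that $u'$ came from client $j$ at threshold $b''\ge b$. Then
$$c(u,u')>(40-8)\,r_{b''}(j)\ge32\varrho_{u'}. \tag{3}$$

We claim that $c(z_u,z_{u'})>2\varrho_u+2\varrho_{u'}$. Suppose not. If $\varrho_{u'}<\varrho_u/2$, the descent would not have stopped at $z_u$. Otherwise $c(u,u')\le10\varrho_u+10\varrho_{u'}\le30\varrho_{u'}$, contradicting (3).

Let $Y_1=\{u\in Y:c(u,I)\ge10\varrho_u\}$. The points $z_u$ with $u\in Y_1$ form a spread set, and each $u$ is within $9\varrho_u$ of the corresponding drawn client. By (2), $\mathrm{St}(Y_1,I)\le10\,\mathrm{OPT}_b(I)/b$.

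If $u$ precedes $u'$ in $Y_2=Y\setminus Y_1$, then (3) gives $c(u,u')>3c(u',I)$. Hence
$$2r_b(u)+2r_b(u')\le\tfrac12\big(c(u,I)+c(u',I)\big)\le c(u',I)+\tfrac12c(u,u')<c(u,u').$$
So $Y_2$ is itself spread, and (2) gives $\mathrm{St}(Y_2,I)\le2\,\mathrm{OPT}_b(I)/b$. □

**Lemma 2.** $\sum_j d_j\min\{r_b(j),c(j,I)\}\le4\,\mathrm{OPT}_b(I)$.

*Proof.* In an optimal forest, the edges of load at least $b$ form trees rooted at the facilities, possibly trivial ones. Let $\Lambda$ be their total length, and let $\lambda_j$ be the distance that $j$ travels before entering one of them. Then $\mathrm{OPT}_b(I)=\sum_jd_j\lambda_j+b\Lambda$.

Walk around each tree from its facility, and list the units of demand in the order of their entry points. Cut the list into groups of $2b$ units and a final, smaller group. Let $a$ be the length of the walk spanned by a group, extended to the end of the walk for the final group. These lengths sum to at most $2\Lambda$.

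In a full group with mean value $\bar\lambda$, at least $b$ units have $\lambda_j\le2\bar\lambda$. So every member has $r_b(j)\le\lambda_j+a+2\bar\lambda$. In a final group, $c(j,I)\le\lambda_j+a$. Summing over all units gives at most $3\sum_jd_j\lambda_j+4b\Lambda$. □

## 3 Building the tree

From now on, "earlier" and "prefix" refer to the order of Algorithm 1, and prefixes are nonempty. Choose $s_0>0$ smaller than a third of every distance between two clients, and let $s_i=10^is_0$ for $i\in\mathbb Z$. A point $z$ lies *between* $x$ and $y$ if $c(z,x)<c(x,y)$ and $c(z,y)<c(x,y)$.

Round $i$ produces an auxiliary graph $G_i$ of maximum degree two on a set $X_i\subseteq D$, and adds some *links* to $T$. For $i\le0$, we let $X_i=D$ and give $G_i$ no edges. We use the following terms.

- An *element* is a vertex or an edge of $G_i$.
- Each edge $xy$ carries a *strand*, which is a sequence of clients from $x$ to $y$. Its length is the sum of the distances between consecutive clients.
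- The *spine* of an edge is the possibly empty sequence of inner points of its strand. The spine of a vertex is the vertex itself.
- A *segment* in round $i$ is a path of $G_{i-1}$ with two distinct ends in $X_i$ and no inner vertex in $X_i$. Its strand is the concatenation of the strands of its edges. Distinct segments share no edge and no inner vertex.

**Algorithm 2**

---

For $i=1,2,\dots$, until a round ends with $|X_i|=1$, do the following.

1. *Select.* Scan $X_{i-1}$ in order. Reject $z$ if it is at distance less than $s_i$ from a selected vertex, or if it lies between the ends of an edge already in $G_i$. Otherwise select $z$, that is, add it to $X_i$.

   At that moment, a previously selected vertex $y$ is *eligible* if $c(z,y)\le3s_i$, the degree of $y$ is at most one, and no selected vertex lies between $z$ and $y$. If at most two vertices are eligible, join $z$ to all of them in $G_i$.

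   After the scan, let $\mathrm{lead}_i(v)$ be the earliest vertex of $X_i$ within distance $20s_i$ of client $v$.

2. *Inherit.* An edge $xy$ of $G_i$ *inherits* if both of the following hold.
   - (a) In $G_i$, the vertex $\mathrm{lead}_i(x)$ is at most 20 edges from $x$, and $\mathrm{lead}_i(y)$ is at most 20 edges from $y$.
   - (b) Some segment from $x$ to $y$ has a strand of length at most $2c(x,y)$.

   In that case $xy$ takes the strand of one such segment, whose edges and inner vertices are *absorbed*. Otherwise its strand is the single step $(x,y)$, called a new *chord*.

3. *Link.* For each inheriting edge, link all consecutive points of its spine that are not yet linked.

   Then consider each element of $G_{i-1}$ that has a nonempty spine and is neither absorbed nor a vertex of $G_i$. Pick a point $v$ of its spine and link $v$ to $\mathrm{lead}_i(v)$. This link is the *jump* of the element.

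Root $T$ at the first client. If the link from $v$ to its parent was made in round $i$, set $\rho(v)=1000\,s_i$.

---

The graphs for $i\le0$ agree with Step 1. After the last round, we let $G_i$ consist of the root alone. Vertices of $G_i$ are at least $s_i$ apart, edges have length at most $3s_i$, and strands have length at most $6s_i$. Every strand is a concatenation of chords. We treat chords created by different edges or in different rounds as distinct. Then strands of the same round share no chord.

A rejected vertex is within $3s_i$ of an earlier selected one. By induction,
$$\text{every client } v \text{ is within } \tfrac{10}{3}s_i \text{ of a vertex of } X_i \text{ that is not later than } v. \tag{4}$$
So $\mathrm{lead}_i$ is well defined, and for every prefix $N$,
$$c(v,N)\le16s_i\ \Longrightarrow\ \mathrm{lead}_i(v)\in N. \tag{5}$$

**Lemma 3.** *The links made up to round $i$ form a forest. Each nonempty spine of $G_i$ is a path in this forest, and each component contains exactly one nonempty spine. The path from a client $j$ to the first point $a_i(j)$ of that spine has length at most $23s_i$. For every prefix $N$, we have $c(a_i(j),N)\le3c(j,N)$.*

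*Proof.* The claims are trivial for $i\le0$. Round $i$ concatenates the spines of absorbed elements, keeps the vertices of $X_i$, and hangs every other component on a vertex of $X_i$ by one jump. This proves the structural claims.

The point $a_i(j)$ differs from $a_{i-1}(j)$ only if the component of $j$ jumps, say from $v$. The path from $j$ to $v$ then has length at most $29s_{i-1}=2.9s_i$, and the jump has length at most $20s_i$. If $c(j,N)\le13s_i$, then $a_i(j)\in N$ by (5). Otherwise $c(a_i(j),N)\le c(j,N)+23s_i\le3c(j,N)$. □

In particular, $T$ is a spanning tree. We call the components in Lemma 3 the *clusters* of round $i$. Let $E_i(j)$ be the element whose spine lies in the cluster of $j$. Let $t_i(j)$ be the *top* of this cluster, that is, its point nearest to the root in $T$.

Later links attach only to spine points, and the root is always a vertex. So $t_i(j)$ lies on the spine of $E_i(j)$. We record three consequences.

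- **(T1)** The path from $j$ to $t_i(j)$ has length at most $29s_i$, and $\rho(t_i(j))\ge1000s_{i+1}$.
- **(T2)** The path from $t_{i-1}(j)$ to $t_i(j)$ is either the jump of $E_{i-1}(j)$ or part of the spine of $E_i(j)$.
- **(T3)** Call a spine point of an element of $G_i$ an *outlet* if it is the top of a cluster of round $i-1$. The point $t_i(j)$ is an outlet of $E_i(j)$. An element has at most 119 outlets, because an inherited segment has at most $6s_i/s_{i-1}=60$ edges.

## 4 Reusing strands at flat places

Let $R_i=10^4s_i$ and $\tau_i=s_i/1000$. A set $N$ is *flat at* $(u,i)$, where $u\in N$, if there is a map $f:N\cap B(u,R_i)\to\mathbb R$ with $f(u)=0$ such that

- $\big|\,|f(x)-f(y)|-c(x,y)\big|\le\tau_i$ for all $x,y$ in its domain, and
- every number in $[-R_i/2,R_i/2]$ is within $\tau_i$ of a value of $f$.

Given also a nonempty set $J\subseteq V$, call $(u,i)$ *smooth* if $c(u,J)>10^6s_i$ and $N$ is flat at $(u,i)$. Call it *rough* if $c(u,J)\ge s_i$ and it is not smooth.

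**Lemma 4.** *For each $i\in\mathbb Z$, let $U_i\subseteq N$ consist of points $u$ with $(u,i)$ rough, at mutual distances at least $s_i/2$. Then $\sum_is_i|U_i|=O(\mathrm{St}(N,J))$.*

*Proof.* Contract $J$ to a point $o$, replacing $c(x,y)$ by $\min\{c(x,y),c(x,J)+c(y,J)\}$. This preserves the separation of each $U_i$. It does not change $B(u,R_i)$, or the distances inside it, when $c(u,J)>10^6s_i$.

Embed $N\cup\{o\}$ isometrically in a space $\ell_\infty^n$. There is a closed polygon $\gamma:[0,\ell]\to\ell_\infty^n$, parametrized by length, that starts and ends at $o$, visits all of $N$, and has $\ell\le2\,\mathrm{St}(N,J)$. Let $\Gamma$ be its image.

*Points near $J$.* If $u\in U_i$ has $c(u,J)\le10^6s_i$, charge it the time interval of length $s_i/5$ following a visit to $u$. For fixed $i$ these intervals are disjoint. On them, the distance to $o$ is $\Theta(s_i)$, so each time is charged for $O(1)$ values of $i$. These points contribute $O(\ell)$, and we remove them. At the remaining points, $N$ is not flat.

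*Two potentials.* For $A\subseteq\Gamma$, let $h_\delta(A)$ be the infimum of the sum of diameters over finite covers of $A$ by sets of diameter at most $\delta$. It is at least $\operatorname{diam}A$ if $A$ is connected, and it is additive over sets more than $\delta$ apart.

Let $v_\delta$ be the infimum of $\sum_k\|\gamma(p_{k+1})-\gamma(p_k)\|$ over partitions of $[0,\ell]$ into intervals whose images have diameter at most $\delta$. Both $h_\delta(\Gamma)$ and $v_\delta$ lie in $[0,\ell]$ and are nonincreasing in $\delta$.

Fix $i$, and write $s=s_i$, $R=R_i$, $\kappa=\tau_i/3$ and $\delta=\kappa/100$. Put
$$\Psi_i=\big(h_\delta(\Gamma)-h_{30R}(\Gamma)\big)+\big(v_\delta-v_{30R}\big).$$
The intervals $[\delta,30R]$ have bounded overlap as $i$ varies. Telescoping therefore gives $\sum_i\Psi_i=O(\ell)$.

If $A_1,A_2,\ldots\subseteq\Gamma$ have diameter at most $25R$ and are more than $\delta$ apart, then
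$$\sum_k\big(h_\delta(A_k)-\operatorname{diam}A_k-2\delta\big)\le\Psi_i. \tag{6}$$
Indeed, in any $\delta$-cover of $\Gamma$ we may replace the sets meeting $A_k$ by their union.

For $y\in N$ at distance more than $\kappa$ from $o$, let $\gamma_y$ be a piece of $\gamma$ that starts at $y$ and ends on first reaching distance $\kappa/2$ from $y$.

*Crowded places.* Take a maximal set $Q\subseteq U_i$ with mutual distances greater than $10R$. Assign each point of $U_i$ to a member of $Q$ within $10R$. For a class with $n'\ge84R/\kappa$ points, let $A$ be the union of their pieces $\gamma_u$. Then $h_\delta(A)\ge n'\kappa/2$ and $\operatorname{diam}A+2\delta\le21R$, so the class contributes at least $n'\kappa/4$ to (6). All other classes have $O(1)$ points. Hence $s|U_i|=O(\Psi_i+s|Q|)$.

*The points of $Q$.* For $u\in Q$, fix a visit to $u$. Let $\alpha$ be the last time before it, and $\beta$ the first time after it, at which $\gamma$ is at distance $2R$ from $u$. We call $\gamma([\alpha,\beta])$ the *arc* of $u$, and distinguish three cases.

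(i) There are $\alpha\le p\le q\le\beta$ with
$$\|\gamma(\alpha)-\gamma(p)\|+\|\gamma(p)-\gamma(q)\|+\|\gamma(q)-\gamma(\beta)\|>\|\gamma(\alpha)-\gamma(\beta)\|+\kappa/8 .$$
Given a partition admissible for $v_\delta$, round these four times down to partition points. Delete all partition points strictly between the rounded $\alpha$ and $\beta$. The sum drops by at least $\kappa/8-8\delta\ge\kappa/25$. The merged interval maps into $B(u,2R+\delta)$, so this can be done for all such $u$ at once, and the result is admissible for $v_{30R}$. There are thus at most $25\Psi_i/\kappa$ such points.

(ii) Case (i) fails, and some $y\in N\cap B(u,R)$ is more than $\kappa$ from the arc. Taking $p=q$ at the visit to $u$ shows that the arc has diameter at least $4R-\kappa/8$. The union $A$ of the arc and $\gamma_y$ lies in $B(u,2R)$ and has $h_\delta(A)\ge4R-\kappa/8+\kappa/2$. It contributes at least $\kappa/3$ to (6). So there are at most $3\Psi_i/\kappa$ such points.

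(iii) Some point of the arc is more than $\kappa$ from $N$. Charge $u$ the time interval of length $\kappa$ centred there. These intervals are disjoint for fixed $i$, and on them the distance to $N$ lies in $[\kappa/2,3R]$. Summed over all $i$, these points contribute $O(\ell)$.

It remains to show that one of the cases occurs. Suppose none does, and let $\varphi(p)=\|\gamma(p)-\gamma(\alpha)\|-2R$. Since (i) fails, all $\alpha\le p\le q\le\beta$ satisfy
$$\|\gamma(p)-\gamma(q)\|-\kappa/8\le\varphi(q)-\varphi(p)\le\|\gamma(p)-\gamma(q)\|.$$
For $y\in N\cap B(u,R)$, choose $p_y\in[\alpha,\beta]$ with $\|\gamma(p_y)-y\|\le\kappa$, taking the fixed visit when $y=u$. The map $f(y)=\varphi(p_y)$ has $f(u)=0$ and distorts distances by at most $2\kappa+\kappa/8\le\tau_i$.

By continuity, every $\xi\in[-R/2,R/2]$ equals some $\varphi(p)$, and then $\|\gamma(p)-u\|\le R/2+\kappa/8$. Since (iii) fails, some $y\in N$ is within $\kappa$ of $\gamma(p)$. This $y$ lies in $B(u,R)$ and has $|f(y)-\xi|\le2\kappa$. So $N$ is flat at $(u,i)$, a contradiction. □

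Algorithm 2 never tests flatness. The next lemma shows that it nevertheless follows every flat prefix exactly, and that later clients cannot interfere.

**Lemma 5.** *Let a prefix $N$ be flat at $(u,i)$ with map $f$. Let $l\in\{i-1,i,i+1\}$ and $Z_l=X_l\cap N\cap B(u,R_i)$. Then $G_l$ contains a path $\Pi_l$ that lists consecutive points of $Z_l$ in the order of $f$, and whose ends have $f<-0.4R_i$ and $f>0.4R_i$. Every vertex of $G_l$ within $s_l/10$ of $u$ lies on $\Pi_l$.*

*Proof.* Write $s=s_l$ and $\tau=\tau_i$. Then $\tau\le s/100$ and $s\le R_i/1000$. Consider three points in the domain of $f$ at mutual distances at least $s$. Then

(∗) $z$ lies between $x$ and $y$ if and only if $f(z)$ lies strictly between $f(x)$ and $f(y)$.

Indeed, if $f(z)$ is the middle value, then $c(z,x)$ and $c(z,y)$ are at most $c(x,y)-s+3\tau$. The converse follows because at most one of three points lies between the other two.

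Let $H$ be the graph $G_l$ at the moment when the scan has finished the points of $N$. An edge of $H$ with both ends in $Z_l$ joins consecutive points of $Z_l$. For by (∗), an intermediate point would have prevented the edge if selected before its creation, and would have been rejected if scanned afterwards.

Let $x\in Z_l$ have $|f(x)|\le0.4R_i$. We show that $H$ joins $x$ to a successor in $Z_l$. The argument for the predecessor is symmetric.

First suppose that $x$ has a successor $y$ with $f(y)\le f(x)+2.9s$. Then $c(x,y)\le3s$. Consider the moment when the later of $x$ and $y$ is selected. By (∗), no selected vertex lies between them. The earlier one has degree at most one, since it can be joined only to its two neighbours in $Z_l$. So it is eligible. By (∗) again, at most one vertex on each side is eligible. Hence the edge $xy$ is created.

Now suppose that $Z_l$ has no value in $(f(x),f(x)+2.9s]$. By flatness and (4), some $z\in X_{l-1}\cap N$ satisfies
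$$|f(z)-f(x)-1.45s|\le s/3+2\tau\le0.36s.$$
This point is at distance at least $s$ from all vertices of $H$. It was therefore rejected for lying between the ends of an edge of $H$. These ends belong to $Z_l$, are consecutive there, and enclose $f(z)$ by (∗). So this edge joins $x$ to its successor.

By (4), $Z_l$ contains a point within $4s$ of $u$. Following successors and predecessors from it gives $\Pi_l$.

Finally, suppose that a vertex $z\notin N$ of $G_l$ has $c(z,u)\le s/10$. Take an edge $xy$ of $\Pi_l$ with $f(x)\le0\le f(y)$. Then $c(x,u)+c(u,y)\le c(x,y)+3\tau$. Both terms on the left are at least $0.9s$, since $z$ is at least $s$ from $x$ and $y$. Hence $c(z,x)$ and $c(z,y)$ are at most $c(x,y)-0.8s+3\tau<c(x,y)$. As $z$ was scanned after $xy$ was created, it would have been rejected. □

Since degrees are at most two, the inner vertices of $\Pi_l$ have no other edges in $G_l$.

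**Lemma 6.** *In the setting of Lemma 5, let $l\in\{i,i+1\}$, and let $xy$ be an edge of $\Pi_l$ with both ends within $100s_i$ of $u$. Then $xy$ satisfies condition (a) of Step 2. Exactly one segment joins $x$ and $y$, namely the part of $\Pi_{l-1}$ between them, and it has at most 30 edges.*

*Proof.* The vertex $\mathrm{lead}_l(x)$ is not later than $x$, so it belongs to $N$ and lies on $\Pi_l$. Its $f$-value differs from $f(x)$ by at most $20.01s_l$. Consecutive values on $\Pi_l$ differ by at least $0.99s_l$. The same holds for $y$, which gives (a).

Since $Z_l\subseteq Z_{l-1}$, the part of $\Pi_{l-1}$ between $x$ and $y$ is a segment. It has at most $\lfloor30.01/0.99\rfloor=30$ edges. The only other segment starting at $x$ ends at the other neighbour of $x$ on $\Pi_l$. □

## 5 Approximating the access cost for all facility sets

Fix a prefix $N$ and sets $\emptyset\ne I\subseteq J\subseteq V$. We identify a short set of links that carries almost the whole path of each client close to $N$.

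A *witness* of a vertex $x$ of $G_i$ is a point $u\in N$ with $c(x,u)\le s_i/10$. A witness of an edge of $G_i$ is a vertex $u\in N\cap X_i$ at most 20 edges from one of its ends. An element of $G_i$ is *active* if it has a witness $u$ with $c(u,J)\ge s_i$. We fix one such witness, and call the element rough or smooth according to $(u,i)$.

Let $\Phi$ be the sum of $s_i$ over all rough elements of all graphs $G_i$. Witnesses of distinct vertices of $G_i$ are at least $0.8s_i$ apart. Distinct witnesses of edges are at least $s_i$ apart, and each serves at most 42 edges. Two applications of Lemma 4 give
$$\Phi=O(\mathrm{St}(N,J)). \tag{7}$$

**Lemma 7.** *The links in the spines of active edges and the jumps of active elements have total length $O(\Phi)$, each link being counted once.*

*Proof.* Let $P$ be the set of chords that occur in strands of active edges. It contains all the spine links in question.

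Call an edge $xy$ of $G_l$ *renewed* if it does not inherit, and some segment from $x$ to $y$ consists of active edges and has a strand longer than $2c(x,y)$. The chords of this segment belong to $P$ and occur in no strand from round $l$ on. Distinct renewed edges therefore discard disjoint sets of chords, and
$$\sum_{xy\text{ renewed}}c(x,y)\le c(P)/2. \tag{8}$$

Consider a smooth element of $G_i$ with witness $u$. By Lemma 5, it lies on $\Pi_i$, within $63s_i$ of $u$. Let $xy$ be any edge as in Lemma 6. The vertices of its segment belong to $N$ and lie within $101s_i$ of $u$. Since $c(u,J)>10^6s_i$, they witness that all edges of the segment are active. So $xy$ *either inherits a segment of active edges or is renewed*.

Charge each chord of $P$ to the active edge of the smallest round whose strand contains it. A rough edge of $G_i$ receives length at most $6s_i$. A smooth edge that inherits receives nothing. Every other smooth edge is renewed and receives only its own chord. By (8), $c(P)\le6\Phi+c(P)/2$, and so $c(P)\le12\Phi$.

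The jump of an element of $G_i$ has length at most $20s_{i+1}=200s_i$. Rough elements thus contribute at most $200\Phi$.

A smooth element that jumps is not a vertex of $G_{i+1}$. So it lies on the segment of an edge $xy$ of $\Pi_{i+1}$, whose ends are within $100s_i$ of $u$. The element is not absorbed, so $xy$ is renewed. The segment has at most 59 edges and inner vertices, and each of their jumps has length at most $20s_{i+1}\le20c(x,y)$. By (8), these jumps have total length $O(c(P))$. □

**Lemma 8.** *The path of every client $j$ in $T(I)$ has length at most $1.06\,c(j,I)$. Moreover, there is a set $L$ of links of $T(I)$ with $c(L)=O(\mathrm{St}(N,J))$ and the following property. For each client $j$ with $c(j,J)\ge c(j,I)/10$, the links of its path outside $L$ have total length $O(c(j,N))$.*

*Proof.* Let $L$ consist of those links from Lemma 7 that remain in $T(I)$, together with the following facility links. For each rough element of each $G_i$, include every facility link of length at most $10^5s_i$ that starts at one of its outlets. By (T3), Lemma 7 and (7), $c(L)=O(\mathrm{St}(N,J))$.

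Fix a client $j$ and put $\Delta=c(j,I)$. If $\Delta=0$, then $j$ is switched and there is nothing to prove. Otherwise let $m$ be the least integer with $\Delta\le9971s_m$. Then $\Delta>997s_m$.

By (T1), $c(t_m(j),I)\le\Delta+29s_m\le1000s_{m+1}$, so $t_m(j)$ is switched. Let $v$ be the first switched client on the path from $j$ to the root. It is reached within length $29s_m$, and
$$968s_m<c(v,I)\le\Delta+29s_m\le10^4s_m. \tag{9}$$
The path of $j$ in $T(I)$ therefore has length at most $\Delta+58s_m\le1.06\Delta$.

By (9), $\rho(v)>1000s_{m-1}$. So $v$ is the top of a cluster of round $m-1$. By (T2) and (T3), it is an outlet of $E_{m-1}(j)$ or of $E_m(j)$.

Now assume that $c(j,J)\ge\Delta/10$. If $c(j,N)>s_{m-1}/30$, the whole path has length $O(c(j,N))$. Otherwise we choose $k\le m-1$ with $c(j,N)\le s_k/30$. We take the least such $k$ if $c(j,N)>0$, and $k=\min\{0,m-1\}$ if $c(j,N)=0$. In both cases the path from $j$ to $t_k(j)$ has length $O(c(j,N))$.

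Let $k\le i\le m$. By Lemma 3, $c(a_i(j),N)\le s_i/10$. If $E_i(j)$ is a vertex, it therefore has a witness. If it is an edge, then its spine is nonempty, so it has inherited. An end $x$ of this edge has $c(x,N)\le6.1s_i$, and $\mathrm{lead}_i(x)$ is a witness by (5) and condition (a).

Every witness $u$ of $E_i(j)$ is within $(23+6+60)s_i=89s_i$ of $j$. Consequently,
$$s_i\le99s_m-89s_m\le c(u,J)\le\Delta+89s_m\le10060\,s_m.$$
So $E_i(j)$ is active for all $k\le i\le m$, and it is rough for $i\in\{m-1,m\}$. By (T2), the path from $t_k(j)$ to $v$ lies in $L$. By (9), so does the facility link of $v$. □

We can now combine the bounds.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Given clients with positive integer demands in a metric space, Algorithms 1 and 2 compute a plan in deterministic polynomial time, using only the demands and the distances between clients. For every nonempty set $I$ of uncapacitated facilities and every nondecreasing concave $g$ with $g(0)=0$,*
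$$\mathrm{cost}_g(T(I))\le C\cdot\mathrm{OPT}_g(I).$$
*The path of each client $j$ in $T(I)$ has length at most $1.06\,c(j,I)$.*

*Proof.* There are $O(1+\log W)$ thresholds, and the number of rounds is logarithmic in the ratio of the largest to the smallest distance between clients. So the running time is polynomial. The bound on the paths is part of Lemma 8.

Fix a threshold $b$, and let $Y$ be as in Lemma 1. Apply Lemma 8 with $N=N_b$ and $J=I\cup(N_b\setminus Y)$. By Lemma 1,
$$b\cdot c(L)=O\big(b\cdot\mathrm{St}(Y,I)\big)=O(\mathrm{OPT}_b(I)).$$

Consider a client $j$ with $\Delta=c(j,I)$. If $r_b(j)>\Delta/10$, its whole path has length $O(\min\{r_b(j),\Delta\})$.

If $r_b(j)\le\Delta/10$, every $u\in N_b$ within $\Delta/10$ of $j$ satisfies $r_b(u)\le\Delta/5\le c(u,I)/4$, and so belongs to $Y$. Hence $c(j,J)\ge\Delta/10$. By Lemma 8 and (1), the part of the path outside $L$ has length $O(r_b(j))$.

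Pay $b$ per unit length on $L$, and pay the load on all other links. Lemma 2 then gives
$$\mathrm{cost}_b(T(I))\le b\cdot c(L)+O\Big(\sum_jd_j\min\{r_b(j),c(j,I)\}\Big)=O(\mathrm{OPT}_b(I)).$$
Rounding down to a power of two extends this to all integers $1\le b\le W$, at a loss of a factor two.

On $\{0,\dots,W\}$, we can write $g(w)=\sum_{b=1}^W\mu_b\min\{w,b\}$ with $\mu_b\ge0$. Therefore
$$\mathrm{cost}_g(T(I))=\sum_b\mu_b\,\mathrm{cost}_b(T(I))\le C\sum_b\mu_b\,\mathrm{OPT}_b(I)\le C\cdot\mathrm{OPT}_g(I).\qquad\square$$

Finally, we return to the cable model of [1].

**Corollary 10.** *Consider any buy-at-bulk ConFL instance on a complete metric graph with the given clients and demands, and any feasible solution with open facilities $I$. Its access forest can be replaced by $T(I)$, keeping the facilities and the core tree, at a cable cost at most $2C$ times as large. The same plan works for all cable types, candidate facilities, opening costs and core prices.*

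*Proof.* For cables with capacities $u_k$ and prices $\sigma_k$, put $g(0)=0$ and $g(w)=\min_k\sigma_k(1+w/u_k)$ for $w>0$. This is a cost function. A load $w$ can be carried at price at most $g(w)$, using copies of one cable type. Conversely, $g$ is subadditive and $g(u_k)\le2\sigma_k$, so any cables carrying $w$ cost at least $g(w)/2$. Now apply Theorem 9. □

The plan also suits a network that grows. Opening a facility changes only the links of clients that have it within their radius, and it never adds a link between two clients. After every opening, the access forest again satisfies Theorem 9.
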